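# A Short Proof that Finitely Many Constraints or Vertices Characterize the Coherent Lower Previsions

Claude

*Autonomous unpublished manuscript*

## Abstract

Quaeghebeur (2010) showed that coherence of a lower prevision on a finite set of gambles on a finite possibility space can be decided with an explicit, finite list of linear constraints. We give a short, self-contained proof. It rests on one identity, which writes a constraint as the sum of two constraints with fewer terms. The constraints that cannot be split in this way are on Quaeghebeur's list. The same identity handles sets of gambles that are not normalized or that lack singleton indicators, and it produces the extreme coherent lower previsions.

## 1 INTRODUCTION

Suppose that a subject announces a supremum buying price for each of finitely many gambles. These prices form her lower prevision. They are coherent if no combination of the purchases they commit her to makes her lose for certain or implies a higher price than one she has announced (Walley 1991, §2.5). The stakes in such a combination are real numbers, so there are infinitely many conditions to check.

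Quaeghebeur (2010) proved that, on a finite possibility space, the coherent lower previsions can nevertheless be described by

(a) an explicit finite list of linear constraints, indexed by linearly independent sets of gambles and not depending on the lower prevision being tested; and

(b) finitely many extreme coherent lower previsions, of which all others are convex combinations.

His main result is the criterion in (a), which is his Definition 9 and our Theorem 1. He reaches it through a chain of reformulations, in which linear independence takes three separate arguments. One lemma removes linear dependence among the gambles shifted by their prices. A second lemma transfers independence to the unshifted gambles, for one family of constraints. The other family is treated using Carathéodory's theorem and a convex decomposition.

We replace all three by one induction. The idea is to work in the linear space of stakes whose total payoff is constant, *without fixing the constant*. There, a constraint can be split without looking at the prices or at the family it belongs to.

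The tools are old. Making the payoff constant with singleton indicators comes from Walley (1991, §A2) and Quaeghebeur (2010, §2.4). Our Lemma 1 is the decomposition into elementary vectors of Rockafellar (1969, Thm. 1). We prove it in full, by a form of the usual perturbation argument. Müller & Regensburger (2016) apply it to general polyhedra through slack variables, a device we borrow in Section 3. Our contribution is to show that this decomposition, in the right space, gives the whole criterion at once.

Minimal supports have also been used when all gambles are indicators of events. They go back to the minimal balanced collections of Bondareva (1963) and Shapley (1967). For exact games, the counterpart of coherent lower probabilities, they are used by Lohmann et al. (2012) and by Studený & Kratochvíl (2022), who also determine the facets. For general gambles, Quaeghebeur (2013) gives more direct procedures, based on polyhedral enumeration and projection, that compute a minimal list of constraints for a given set. For the explicit criterion itself, the original derivation is the only earlier proof we know.

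**Overview** Section 2 proves the criterion. Section 3 removes its assumptions on the set of gambles and derives (b). Conclusions follow in Section 4. None of the proofs relies on a cited result.

**Notation** The possibility space $\Omega$ is finite and nonempty. A gamble is a real function on $\Omega$, and $I_\omega$ is the indicator of $\{\omega\}$. Throughout, $\mathcal K$ is a nonempty finite set of gambles, and a lower prevision $\underline P$ on $\mathcal K$ is any vector in $\mathbb R^{\mathcal K}$, with components $\underline Pg$. For a coefficient vector $\lambda$ in $\mathbb R^{\mathcal K}$ we write

$$\langle\lambda,\underline P\rangle:=\sum_{g\in\mathcal K}\lambda_g\,\underline Pg,\qquad \langle\lambda,\mathrm{id}\rangle:=\sum_{g\in\mathcal K}\lambda_g\,g .$$

The first is a number and the second a gamble. Coefficient vectors given on a subset of $\mathcal K$ are extended by zeros. The support $\operatorname{supp}x$ of a vector or gamble is the set where it is nonzero. For a set of gambles, $\operatorname{supp}\mathcal N$ is the union of their supports. Finally, $\mathcal L$ is the set of gambles with minimum $0$ and maximum $1$.

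## 2 COHERENCE CRITERION DERIVATION

We recall the definition of coherence (§2.1) and try out the method on a toy example (§2.2). We then prove the splitting step (§2.3) and the criterion (§2.4).

### 2.1 THE COHERENCE CONSTRAINTS

Call a coefficient vector *admissible* if at most one of its components is negative.

*Definition 1.* A lower prevision $\underline P$ on $\mathcal K$ is coherent iff

$$\langle\lambda,\underline P\rangle\le\max\langle\lambda,\mathrm{id}\rangle \tag{1}$$

for every admissible $\lambda$ in $\mathbb R^{\mathcal K}$. ◁

Coherence is also commonly defined by requiring (1) for the vectors $\mu-e_f$, where $\mu\ge0$ and $e_f$ is the unit vector of a gamble $f$ in $\mathcal K$. The two definitions agree, because these vectors are admissible and every admissible $\lambda$ is a positive multiple of one of them: if $\lambda_f<0$, scale to $\lambda_f=-1$; if $\lambda\ge0$, take $\mu=\lambda+e_f$.

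### 2.2 A TOY EXAMPLE

Take Quaeghebeur's gambles $f=(1,\tfrac12,0)$ and $g=(0,\tfrac23,1)$ on $\Omega=\{a,b,c\}$, together with the singleton indicators. Since $6f+6g=(6,7,6)$, coherence requires $6\underline Pf+6\underline Pg\le7$. We first add singleton indicators until the payoff is constant. We then divide the stakes over two shorter combinations that are also constant:

$$\underbrace{6f+6g+I_a+I_c}_{=\,7}=\underbrace{(4f+3g+I_c)}_{=\,4}+\underbrace{(2f+3g+I_a)}_{=\,3}.$$

Given $\underline P\ge0$, the constraints of the two shorter combinations imply the original one. The general proof consists of these two moves.

### 2.3 SPLITTING VECTORS

Let $V$ be a linear subspace of $\mathbb R^J$, with $J$ finite. A nonzero $x$ in $V$ is *elementary* if every $y$ in $V$ with $\operatorname{supp}y\subseteq\operatorname{supp}x$ is a multiple of $x$. A vector $y$ *conforms* to $x$ if $x_jy_j>0$ whenever $y_j\ne0$.

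*Lemma 1 (Splitting; Rockafellar 1969).* Every $x$ in $V$ is a finite sum of elementary vectors of $V$ that conform to $x$. ◁

*Proof.* We use induction on $|\operatorname{supp}x|$, with $0$ as the empty sum. If $x\neq0$ is not elementary, choose $y$ in $V$ with $\operatorname{supp}y\subseteq\operatorname{supp}x$ that is not a multiple of $x$. Let $\alpha<\beta$ be the least and the greatest of the ratios $y_j/x_j$ on $\operatorname{supp}x$. Then

$$x=\frac{y-\alpha x}{\beta-\alpha}+\frac{\beta x-y}{\beta-\alpha}. \tag{2}$$

Both terms lie in $V$, and they conform to $x$ because $\alpha\le y_j/x_j\le\beta$. Both have smaller support than $x$, since the first vanishes where the ratio is $\alpha$ and the second where it is $\beta$. Apply the induction hypothesis to each. ∎

### 2.4 THE FINITARY CRITERION

We can now state and prove the main result.

*Theorem 1 (Quaeghebeur 2010, Definition 9).* Let $\mathcal K$ be a finite subset of $\mathcal L$ containing every $I_\omega$. A lower prevision $\underline P$ on $\mathcal K$ is coherent iff

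(i) $\underline P\ge0$,

and, for every linearly independent $\mathcal N\subseteq\mathcal K$ with $1<|\mathcal N|\le|\Omega|$,

(ii) $\langle\lambda,\underline P\rangle\le\underline Pf$ whenever
- $f\in\mathcal K\setminus\mathcal N$ and $\operatorname{supp}f=\operatorname{supp}\mathcal N$,
- $\lambda\in(\mathbb R_{>0})^{\mathcal N}$ and $\langle\lambda,\mathrm{id}\rangle=f$;

(iii) $\langle\lambda,\underline P\rangle\le1$ whenever
- $\operatorname{supp}\mathcal N=\Omega$,
- $\lambda\in(\mathbb R_{\ne0})^{\mathcal N}$ is admissible and $\langle\lambda,\mathrm{id}\rangle=1$. ◁

The list is finite, since linear independence leaves at most one $\lambda$ for each $\mathcal N$ and each right-hand side.

*Proof.* The conditions are necessary, as they are the instances of (1) for $-e_g$, $\lambda-e_f$, and $\lambda$, respectively. Conversely, assume that they hold and let $\lambda$ be admissible. We prove (1).

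Let $s:=\max\langle\lambda,\mathrm{id}\rangle-\langle\lambda,\mathrm{id}\rangle\ge0$, and add $s(\omega)$ to the coefficient of each $I_\omega$. This keeps $\lambda$ admissible, leaves the right-hand side of (1) unchanged and, by (i), does not decrease the left-hand side. So we may assume that $\lambda$ lies in the subspace

$$V:=\{\mu\in\mathbb R^{\mathcal K}:\langle\mu,\mathrm{id}\rangle\text{ is constant}\}.$$

On $V$, both sides of (1) are linear in $\lambda$, and a vector that conforms to an admissible one is admissible. By Lemma 1, we may therefore assume that $\lambda$ is elementary.

Let $\gamma$ be the constant value of $\langle\lambda,\mathrm{id}\rangle$. Evaluating at a zero of the gamble with a negative coefficient, or anywhere if there is none, gives $\gamma\ge0$. Every linear dependence among the gambles of $\operatorname{supp}\lambda$ belongs to $V$, and is thus a multiple of $\lambda$.

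- If $\gamma>0$, scale to $\gamma=1$. No nonzero multiple of $\lambda$ is a dependence, so $\mathcal N:=\operatorname{supp}\lambda$ is linearly independent. Then (1) is a constraint of type (iii).
- If $\gamma=0$, some $\lambda_f$ is negative, because the gambles are nonnegative and nonzero. Scale to $\lambda_f=-1$. No nonzero multiple of $\lambda$ vanishes at $f$, so $\mathcal N:=\operatorname{supp}\lambda\setminus\{f\}$ is linearly independent. Then (1) is a constraint of type (ii).

The restrictions on size and support hold automatically. Independence gives $|\mathcal N|\le|\Omega|$. In the first case, the sum $1$ forces $\operatorname{supp}\mathcal N=\Omega$, and so $|\mathcal N|>1$, as every gamble in $\mathcal L$ has a zero. In the second, $f\ne0$ is a positive combination of the nonnegative gambles in $\mathcal N$, so $\operatorname{supp}f=\operatorname{supp}\mathcal N$. Here $|\mathcal N|>1$ because distinct gambles in $\mathcal L$ are never proportional. ∎

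## 3 CONSTRAINTS & VERTICES IN GENERAL

The main result is now proved. Quaeghebeur extends it to an arbitrary finite $\mathcal K$ by rescaling the gambles, adding singleton indicators, and projecting these out again by Fourier–Motzkin elimination. He then obtains the vertices from the Minkowski–Weyl theorem. Lemma 1 gives both the constraints (§3.1) and the vertices (§3.2) directly.

### 3.1 ARBITRARY SETS OF GAMBLES

When there are no singleton indicators to absorb the slack $s$, we split it along with $\lambda$. Call a nonzero $\lambda$ *rigid* if its multiples are the only vectors $\mu$ such that

- $\operatorname{supp}\mu\subseteq\mathcal N:=\operatorname{supp}\lambda$, and
- $\langle\mu,\mathrm{id}\rangle$ is constant on $A:=\operatorname{argmax}\langle\lambda,\mathrm{id}\rangle$.

Up to positive scaling, each pair $(\mathcal N,A)$ gives at most two rigid vectors, which are found by solving a linear system. So the following criterion is finite.

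*Proposition 1.* A lower prevision on any finite set of gambles $\mathcal K$ is coherent iff (1) holds for all rigid admissible $\lambda$. ◁

*Proof.* Only sufficiency needs an argument. Let $\lambda$ be admissible, let $s:=\max\langle\lambda,\mathrm{id}\rangle-\langle\lambda,\mathrm{id}\rangle$, and fix $\omega$ with $s(\omega)=0$. Apply Lemma 1 in

$$W:=\{(\mu,u)\in\mathbb R^{\mathcal K}\times\mathbb R^\Omega:\langle\mu,\mathrm{id}\rangle+u\text{ is constant}\}$$

to get $(\lambda,s)=\sum_k(\lambda^k,s^k)$. By conformity, $\lambda^k$ is admissible, $s^k\ge0$, and $s^k(\omega)=0$. Hence $\langle\lambda^k,\mathrm{id}\rangle$ is maximal exactly on the zero set $A_k$ of $s^k$. All these maxima are attained at $\omega$, so (1) for $\lambda$ is the sum of the constraints (1) for the $\lambda^k$.

It remains to show that $\lambda^k$ is rigid. It is nonzero, for otherwise $s^k$ would be constant and hence zero as well. Suppose that $\operatorname{supp}\mu\subseteq\operatorname{supp}\lambda^k$ and that $\langle\mu,\mathrm{id}\rangle$ equals a constant $\gamma$ on $A_k$. Then $(\mu,\gamma-\langle\mu,\mathrm{id}\rangle)$ lies in $W$, and its support is contained in that of the elementary vector $(\lambda^k,s^k)$. So $\mu$ is a multiple of $\lambda^k$. ∎

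The vectors $\pm e_g$ are always rigid, and they give the bounds $\min g\le\underline Pg\le\max g$. For $\mathcal K=\{f,g\}$ from the toy example, the only other constraints are $4\underline Pf+3\underline Pg\le4$ and $2\underline Pf+3\underline Pg\le3$.

### 3.2 EXTREME COHERENT LOWER PREVISIONS

To find the vertices, we split the vector of slacks that a coherent lower prevision leaves in these constraints.

*Proposition 2.* On any finite set of gambles $\mathcal K$, there are finitely many extreme coherent lower previsions, and their convex hull is the set of all coherent lower previsions. ◁

*Proof.* List the constraints of Proposition 1 as $\langle\lambda^i,\underline P\rangle\le\gamma_i$ for $1\le i\le m$. For $t$ in $\mathbb R$ and $Q$ in $\mathbb R^{\mathcal K}$, let

$$\sigma(t,Q):=\bigl(t,\;t\gamma_1-\langle\lambda^1,Q\rangle,\;\dots,\;t\gamma_m-\langle\lambda^m,Q\rangle\bigr).$$

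Then $Q$ is coherent iff $\sigma(1,Q)\ge0$. The linear map $\sigma$ is injective, as its components include $t$, $Qg-t\min g$, and $t\max g-Qg$ for all $g$. Let $\mathcal E$ consist of the coherent $Q$ for which $\sigma(1,Q)$ is elementary in the range of $\sigma$. Such a vector has first component $1$ and is therefore determined by its support, so $\mathcal E$ is finite.

For coherent $\underline P$, Lemma 1 gives $\sigma(1,\underline P)=\sum_k\sigma(t_k,Q_k)$ with nonnegative elementary terms. Each $t_k$ is positive, since $t_k=0$ would force $0\le Q_k\le0$ and make the term zero. Thus $\underline P=\sum_kt_k\,(Q_k/t_k)$, with $\sum_kt_k=1$ and $Q_k/t_k\in\mathcal E$. The set of coherent lower previsions is convex, so it is the convex hull of $\mathcal E$, and its extreme points lie in $\mathcal E$.

Finally, let $Q$ in $\mathcal E$ be a strict convex combination of coherent $Q'$ and $Q''$. Then $\operatorname{supp}\sigma(1,Q')\subseteq\operatorname{supp}\sigma(1,Q)$, so $Q'=Q$. Hence every member of $\mathcal E$ is extreme. ∎

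## 4 CONCLUSIONS

We have proved Quaeghebeur's criterion, with all its restrictions on independence, signs, size and support, from identity (2) and an induction. The table shows what has become of the ingredients of the original derivation.

| Purpose | Quaeghebeur (2010) | Here |
|---|---|---|
| Constant payoffs | Definitions 3–6 | adding the slack $s$ (same idea) |
| Independence in (iii) | elimination among the gambles $g-\underline Pg$, then transfer to the gambles $g$ (his Lemmas 1 and 2) | identity (2) in $V$ |
| Independence in (ii) | Carathéodory's theorem and a convex decomposition | the same application of (2) |
| Arbitrary $\mathcal K$ | rescaling, extension, Fourier–Motzkin elimination | identity (2) in $W$ |
| Vertices | Minkowski–Weyl theorem | identity (2) in the range of $\sigma$ |

No separation, duality or compactness argument is needed, and there is no intermediate criterion whose choice of constraints depends on $\underline P$. The proof also explains the form of the result: (ii) and (iii) both come from admissible elementary vectors of $V$, with constant zero and positive, respectively.

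Like the original, our lists may contain redundant constraints. Studený & Kratochvíl (2022) identify the irredundant ones for exact games. We have not addressed that question for general gambles.

## References

Bondareva, O. N. (1963). Some applications of linear programming methods to the theory of cooperative games (in Russian). *Problemy Kibernetiki* 10, 119–139.

Lohmann, E., P. Borm & P. J.-J. Herings (2012). Minimal exact balancedness. *Mathematical Social Sciences* 64(2), 127–135.

Müller, S. & G. Regensburger (2016). Elementary vectors and conformal sums in polyhedral geometry and their relevance for metabolic pathway analysis. *Frontiers in Genetics* 7, 90. arXiv:1512.00267.

Quaeghebeur, E. (2010). Characterizing the set of coherent lower previsions with a finite number of constraints or vertices. *Proceedings of the 26th Conference on Uncertainty in Artificial Intelligence*. arXiv:1203.3509.

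Quaeghebeur, E. (2013). Characterizing coherence, correcting incoherence. *Proceedings of the 8th International Symposium on Imprecise Probability: Theories and Applications*, Compiègne.

Rockafellar, R. T. (1969). The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and Its Applications*, 104–127. University of North Carolina Press.

Shapley, L. S. (1967). On balanced sets and cores. *Naval Research Logistics Quarterly* 14, 453–460.

Studený, M. & V. Kratochvíl (2022). Facets of the cone of exact games. *Mathematical Methods of Operations Research* 95(1), 35–80. arXiv:2103.02414.

Walley, P. (1991). *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall.
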